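# Protecting Exogenous Inputs with Finite Model Preview: Limits of Real-Time State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a real-time state estimator that protects exogenous inputs can approach the best estimator designed with the whole model in hand. The system is linear, Gaussian and time-varying, and all estimators are unbiased. Privacy is the least mean square error (MSE) of an unbiased adversary who uses the last $m$ state estimates. For linear Gaussian estimators, this is the Cramér-Rao lower bound (CRLB) criterion of Guo, Wang, Zhao and Zhang. The designer sees the system matrices $L$ steps ahead, and all results are worst case over systems of all dimensions.

If $L<m-1$, no design keeps a fixed fraction of the privacy level with an excess MSE within a bounded factor of the optimum. Otherwise, the largest fraction that can be kept with no loss of accuracy is exactly $1-(m-1)/(L+1)$. For $L+1\ge 2(m-1)$, the cost of every fraction below one is determined up to universal constants. No finite preview keeps the full level within a bounded factor. If the benchmark may only add Gaussian noise independent of the measurements, however, the full level can be kept for $L\ge m-1$, and the optimal factor is $(L+1)/(L-m+2)$. The lower bounds cover nonlinear and randomized estimators. The upper bounds use semi-definite programs of time-independent size.

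**Index Terms.** Privacy preservation, state estimation, exogenous inputs, Cramér-Rao lower bound, competitive ratio, preview.

## I. Introduction

Monitoring services often receive a stream of state estimates from a system driven by private inputs, such as the occupancy of a building. When the system changes with its operating mode, each estimate has to be released before the later modes are known. A released estimate cannot be withdrawn, and an adversary can combine it with later ones. The perturbation applied now therefore affects the cost of privacy later.

Perturbation mechanisms for dynamic systems have been designed under differential privacy [2], mutual information [3], [4] and pointwise maximal leakage [5]. In particular, temporally correlated Gaussian noise was optimized in [3], [4]. Fisher information was used as a privacy measure in [6], and an accuracy limit for general mechanisms under that measure was derived in [7] for parameter identification. These works optimize a mechanism for a given model.

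The closest work is that of Guo, Wang, Zhao and Zhang [1]. For a time-varying system, they add independent Gaussian noise to the unbiased minimum-variance estimate, so that the CRLB for the latest input, given the last $m$ estimates, stays above a level $\gamma$. Their algorithm has time-independent complexity and reads no future system matrices. It treats each step separately, which leaves open how good its accumulated error is, and how good that of any real-time algorithm can be.

Questions of this type belong to competitive analysis. For differentially private linear queries, online correlated noise is within polylogarithmic factors of the offline optimum [8], [9]. For optimization with switching costs, averaging fixed horizon control [10] exploits predictions by averaging shifted plans, much like the shifting method of [11]. Lower bounds with predictions or memory appear in [12], [13]. These results do not cover the present constraint, which must hold in every window against every unbiased adversary. We are not aware of an earlier competitive bound for it.

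This paper gives such bounds. There are three difficulties. First, a lower bound must be realized by an actual linear system and must hold for nonlinear estimators. Second, averaging several private estimates can cancel the perturbations that made them private. Third, the best estimator may suppress information in the measurements, and a small error in this suppression is expensive to mask. The contributions are as follows, where $\rho=\max\{0,1-(m-1)/(L+1)\}$ and all estimators and adversaries are unbiased.

- For $0<\theta\le\rho$, the optimal worst-case ratio of excess MSEs for keeping the level $\theta\gamma$ is exactly $\theta/\rho$. The lower bound uses systems of growing dimension. For $L<m-1$, which includes the algorithm of [1], the ratio is infinite already in dimension two.
- For every finite $L\ge m-1$, the ratio grows like $1/(1-\theta)$ as $\theta\to1$, already in dimension three. For $L+1\ge2(m-1)$, the upper and lower bounds agree up to universal constants.
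- An algorithm with time-independent complexity achieves the upper bounds. For $L\ge m-1$, a variant keeps the full level within the optimal factor $1/\rho$ of the best measurement-independent Gaussian noise.

Section II formulates the problem and states the main theorem. Section III proves the lower bounds, and Section IV gives the algorithm. Section V evaluates the bounds, and Section VI concludes.

*Notations.* $\|\cdot\|$ is the Euclidean norm, and $|\zeta|=(\mathbb E\|\zeta\|^2)^{1/2}$ for a random vector $\zeta$. For a set $W$ of time steps, $x_W$ stacks the vectors $x_t$, $t\in W$. $\mathbb E_d$ is the expectation under the input sequence $d$. For symmetric matrices, $A\ge B$ means that $A-B$ is positive semi-definite.

## II. Problem formulation

On a horizon $T\ge m$, consider

$$
x_k=F_{k-1}x_{k-1}+G_{k-1}d_{k-1}+w_{k-1},\qquad y_k=H_kx_k+v_k, \tag{1}
$$

with $x_k\in\mathbb R^{n_x}$, $d_k\in\mathbb R^{n_d}$ and measurements $y_0,\dots,y_T$. The vectors $x_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are independent, with $Q_k\ge0$ and $R_k>0$. A known initial mean can be subtracted. The input sequence $d$ is deterministic and unknown. As in [1], the following is assumed throughout.

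**Assumption 1.** $\operatorname{rank}(H_kG_{k-1})=\operatorname{rank}(G_{k-1})=n_d$ for all $k\ge1$.

The *model* consists of $M_0=(P_0,H_0,R_0)$ and $M_k=(F_{k-1},G_{k-1},Q_{k-1},H_k,R_k)$, $1\le k\le T$.

### A. Accuracy and privacy level

An *estimator* is a sequence $\hat x_t=f_t(y_0,\dots,y_t,\upsilon)$, $1\le t\le T$, where $\upsilon$ is an independent uniform random seed. It must have finite second moments and satisfy $\mathbb E_d\hat x_t=\mathbb E_dx_t$ for all $d$. The maps $f_t$ may be nonlinear.

Let $u_t$ be the unbiased minimum-variance estimate of [14], with error covariance $S_t$. It has the least MSE among all unbiased linear functions of $y_0,\dots,y_t$ [15]. The *excess MSE* of an estimator is

$$
J(\hat x)=\sup_d\sum_{t=1}^T\big(\mathbb E_d\|\hat x_t-x_t\|^2-\operatorname{tr}S_t\big).
$$

Fix $m\ge2$, and let $W_k=\{k-m+1,\dots,k\}$ for $m\le k\le T$. The adversary knows the model and the maps $f_t$. The *privacy level* at step $k$ is

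$$
\Gamma_k(\hat x)=\inf_{\hat d}\ \inf_d\ \mathbb E_d\|\hat d(\hat x_{W_k})-d_{k-1}\|^2,
$$

where $\hat d$ ranges over the unbiased estimates of $d_{k-1}$. The benchmark is

$$
J^*=\inf\{J(\hat x):\ \Gamma_k(\hat x)\ge\gamma\text{ for }m\le k\le T\}.
$$

The benchmark uses the measurements causally, but it is designed from the whole model.

**Remark 1.** For the Gaussian estimators of [1], $\Gamma_k$ is the error of the best linear unbiased adversary (Lemma 3 below). This is the trace of the CRLB, with a generalized inverse when the Fisher information matrix is singular. For other estimators, a valid CRLB with trace at least $\gamma$ for all $d$ implies $\Gamma_k\ge\gamma$. Our lower bounds therefore apply to every design certified by the CRLB.

**Definition 1.** A *design with preview $L$* assigns an estimator to every model and every $\gamma>0$, such that $f_t$ depends only on $\gamma$, $T$ and $M_0,\dots,M_{\min(t+L,T)}$. For $0<\theta\le1$, it is *$(\theta,C)$-competitive* if, for every model and every $\gamma$,

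$$
\Gamma_k(\hat x)\ge\theta\gamma\quad(m\le k\le T),\qquad J(\hat x)\le CJ^*.
$$

The infimum of such $C$ over all designs with preview $L$ is denoted by $C_L(\theta)$.

The algorithm of [1] has $L=0$. Definition 1 restricts only the information available to the designer. It places no limit on computation.

### B. Preview issue

A *linear attack* at step $k$ is a matrix $A$ such that

$$
A\,\mathbb E_d x_{W_k}=d_{k-1}\quad\text{for all }d. \tag{2}
$$

Then $A\hat x_{W_k}$ is unbiased for $d_{k-1}$, whichever estimator is used. The affine set $\mathcal A_k$ of linear attacks is nonempty, since $m\ge2$ and $G_{k-1}$ has full column rank.

All our lower bounds use $\gamma=1$, $P_0=I$, $Q_k=0$, $H_k=I$ and $R_k=\eta I$. Here $y_t$ is unbiased, so $\operatorname{tr}S_t\le n_x\eta$. A $(\theta,C)$-competitive design therefore satisfies

$$
\sum_{t=1}^T\mathbb E_0\|\hat x_t-x_t\|^2\le CJ^*+n_xT\eta. \tag{3}
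$$

**Example 1 (Short preview).** Let $L<m-1$, $T=m$ and $x_k=(p_k,h_k)\in\mathbb R^2$, with

$$
x_1=(d_0,0),\qquad p_k=p_{k-1},\quad h_k=\lambda_k(p_{k-1}+d_{k-1})\quad(k\ge2).
$$

Take $\lambda_k=1$ for $k<m$, and $\lambda_m\in\{\mu,1/\mu\}$ with $\mu>0$.

If $\lambda_m=\mu$, adding noise of variance $\mu^2$ to the second entry of $u_m$ gives level one. Thus $J^*\le\mu^2$.

If $\lambda_m=1/\mu$, add independent noises of variance $m$ to the first entries of $u_1,\dots,u_m$. By (2) with $d=(1,-1,\dots,-1)$, the coefficients of a linear attack on these entries sum to $-1$. Their squares sum to at least $1/m$, so the level is again at least one. Thus $J^*\le m^2$.

A design with preview $L$ releases the same $\hat x_1$ in both models. By (3) for the first model, $\mathbb E_0\hat p_1^2\le C\mu^2+2m\eta$. In the second model, $\mu\hat h_m-\hat p_1$ is unbiased for $d_{m-1}$. Hence

$$
\sqrt\theta\le\mu\sqrt{Cm^2+2m\eta}+\sqrt{C\mu^2+2m\eta},
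$$

which fails for small $\mu$ and $\eta$. So no finite $C$ is possible, even against a benchmark that uses only the independent noise of [1].

### C. Main result

Throughout the rest of the paper,

$$
r=m-1,\qquad N=L+1,\qquad \delta=r/N,\qquad \rho=\max\{0,1-\delta\}.
$$

**Theorem 1.** Let $m\ge2$, $L\ge0$ and $0<\theta\le1$. Over all systems (1) satisfying Assumption 1, the following hold.

(i) If $L<m-1$ or $\theta=1$, then $C_L(\theta)=\infty$.

(ii) If $L\ge m-1$ and $\theta\le\rho$, then $C_L(\theta)=\theta/\rho$.

(iii) If $L\ge m-1$ and $\rho<\theta<1$, then

$$
\max\Big\{\frac\theta\rho,\ \frac{\delta^2\theta}{128(1-\theta)}\Big\}\le C_L(\theta)\le\frac\theta\rho+\frac{8\delta\theta(\theta-\rho)}{\rho^2(1-\theta)}.
$$

Theorem 1 combines the lower bounds of Theorems 2 and 3 with the upper bound of Theorem 4.

## III. Lower bounds for designs with finite preview

### A. Exact cost of changing the direction of the noise

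In the first construction, the directions in which noise is cheap form a shrinking subspace. The benchmark uses a direction that survives to the end. A design with preview $L$ can rely on a direction for only $N$ steps, and these steps contain only $N-r$ complete windows. Nested instances and averaging over a random instance are standard devices for online lower bounds [17], [18].

**Theorem 2.** Every $(\theta,C)$-competitive design with preview $L$ satisfies $C\rho\ge\theta$.

The proof needs one elementary lemma.

**Lemma 1.** If $L\ge r$ and $s_0,\dots,s_L\ge0$, then

$$
\sum_{a=0}^{L-r}\ \min_{a\le b\le a+r}s_b\le\rho\sum_{b=0}^Ls_b.
$$

*Proof.* Put $B=N-r$. For $0\le a<B$ and $0\le b<N$, let $\kappa_{ab}$ be $B$ times the length of $[\frac aB,\frac{a+1}B]\cap[\frac bN,\frac{b+1}N]$. The row sums are one, and the column sums are $B/N=\rho$.

If $\kappa_{ab}>0$, then $b+1>aN/B\ge a$ and $b<(a+1)N/B\le a+1+r$. Hence $a\le b\le a+r$. The $a$th minimum is therefore at most $\sum_b\kappa_{ab}s_b$. Summing over $a$ gives the claim. $\square$

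*Proof of Theorem 2.*

**1) The systems.** Fix integers $q\ge2$ and $T\ge m$, and a real number $\lambda>0$. Index the coordinates of $\mathbb R^n$, $n=q^T$, by the words $\psi\in\{1,\dots,q\}^T$. For a word $\omega$, let $\Pi_k$ be the coordinate projection onto the words that agree with $\omega$ in their first $k$ letters. The system associated with $\omega$ has inputs in $\mathbb R^n$, state $x_k=(p_k,h_k)\in\mathbb R^{2n}$, and dynamics

$$
x_1=(d_0,0),\qquad p_k=p_{k-1},\quad h_k=\lambda(\Pi_kp_{k-1}+d_{k-1})\quad(k\ge2). \tag{4}
$$

Assumption 1 holds, and $M_k$ depends only on $\omega_1,\dots,\omega_k$.

**2) The benchmark.** Let $\mathbf e_\omega$ be the unit vector of the coordinate $\omega$, and put $\kappa=\lambda^2/(1+\lambda^2)$. Consider the input with $d^\circ_0=\kappa\mathbf e_\omega$ and $d_j^\circ=-\mathbf e_\omega$ for $j\ge1$. Its trajectory satisfies

$$
\|x_t^\circ\|^2\le\kappa^2+\lambda^2(1-\kappa)^2=\kappa\qquad(t\ge1).
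$$

Release $u_t+\chi x_t^\circ$, with one independent $\chi\sim\mathcal N(0,1)$. By (2), the error of every linear attack contains the independent term $-\chi\mathbf e_\omega$. By Lemma 3 the level is at least one, so $J^*\le\kappa T$. The left-hand side of (3) is thus at most

$$
D=C\kappa T+2nT\eta.
$$

**3) The attack.** Work at $d=0$, where $x_t=0$ for $t\ge1$. Write the output of the design as $(\hat p_t,\hat h_t)$, and put $V_{t,\psi}=\mathbb E_0\hat p_{t,\psi}^2$. The law of the measurements does not depend on $\omega$. Therefore $V_{t,\psi}$ depends only on the first $t+L$ letters of $\omega$.

Let $j(\psi)$ be the length of the longest common prefix of $\psi$ and $\omega$. At step $k$, estimate coordinate $\psi$ of $d_{k-1}$ as follows. If $k>j(\psi)$, use $\hat h_{k,\psi}/\lambda$. If $k\le j(\psi)$, use $\hat h_{k,\psi}/\lambda-\hat p_{t,\psi}$, where $t\in W_k$ minimizes $V_{t,\psi}$. This is a linear attack, because $p_t=d_0$ for all $t\ge1$.

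Fix $\psi$ and write $j=j(\psi)$. We claim that

$$
\sum_{k=m}^{j}\min_{t\in W_k}V_{t,\psi}\le\rho\sum_{t=1}^TV_{t,\psi}+\sum_{t\ge1:\ t+L+1\le j}V_{t,\psi}. \tag{5}
$$

If $k-r<j-L$, bound the minimum by $V_{k-r,\psi}$, which is a term of the last sum. All other windows lie in $\{j-L,\dots,j\}$. There are none if $L<r$. If $L\ge r$, apply Lemma 1, with $V_{t,\psi}=0$ for $t\le0$. This proves (5).

**4) Averaging.** Draw $\omega$ uniformly. The event $j(\psi)\ge t+L+1$ implies $\omega_{t+L+1}=\psi_{t+L+1}$. The latter event has probability $1/q$ and is independent of $V_{t,\psi}$.

Let $D_p$ and $D_h$ be the averages over $\omega$ of $\sum_t|\hat p_t|^2$ and $\sum_t|\hat h_t|^2$. Then $D_p+D_h\le D$. The left-hand side of (5), summed over $\psi$ and averaged over $\omega$, is at most $(\rho+1/q)D_p$.

Each of the $T-r$ attacks has MSE at least $\theta$. The Minkowski and Cauchy–Schwarz inequalities give

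$$
\sqrt{\theta(T-r)}\le\lambda^{-1}\sqrt{D_h}+\sqrt{(\rho+1/q)D_p}\le\sqrt{(\lambda^{-2}+\rho+1/q)D}. \tag{6}
$$

Let $\eta\to0$, and then $q,T\to\infty$. We obtain

$$
C\ge\theta\,\frac{1+\lambda^2}{1+\rho\lambda^2}. \tag{7}
$$

Letting $\lambda\to\infty$ gives $C\rho\ge\theta$. $\square$

**Remark 2.** For $\lambda=1$, all entries of $F_k$ and $G_k$ in (4) are zero or one, and $F_k$ has spectral norm at most $\sqrt2$. Inequality (7) still gives $C\ge2\theta/(1+\rho)$. Hence a relative loss of order $\delta$ occurs even with uniformly bounded system matrices.

### B. Cost of approaching the full privacy level

In the second construction, the benchmark removes a random variable from its output altogether. A design with finite preview learns too late how to do so, and it must mask the transition with noise.

**Theorem 3.** Let $L\ge r$. If a design with preview $L$ is $(\theta,C)$-competitive on the systems with $n_x=3$ and $n_d=1$, then

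$$
128\,C(1-\theta)\ge\delta^2\theta.
$$

*Proof.*

**1) The systems.** Put $\ell=\lfloor m/2\rfloor$, $K=\lceil L/\ell\rceil+1$ and $T=K\ell+1$. Then

$$
\ell\ge r/2,\qquad L+\ell<T\le L+m\le2N. \tag{8}
$$

The state is $(\xi,p_k,h_k)$. Its first entry is constant in time and equals the first entry of $x_0$, so $\xi\sim\mathcal N(0,1)$. For $\sigma\in\{-1,1\}$, let

$$
\begin{aligned}
&p_1=d_0,\qquad p_k=p_{k-1}\quad(2\le k<T),\qquad p_T=\lambda(p_{T-1}+\sigma\xi),\\
&h_1=0,\qquad h_k=\lambda(\xi+d_{k-1})\quad(k\ge2).
\end{aligned}
$$

Assumption 1 holds, and $\sigma$ appears only in $M_T$.

**2) The benchmark.** Write $y_t=(y_t^\xi,y_t^p,y_t^h)$. Release $(0,y_t^p+\sigma y_t^\xi,y_t^h)$ for $t<T$, and $(0,y_T^p,y_T^h)$ at step $T$. This estimator is linear and unbiased.

Up to measurement noise, its output is $\mathbb E_dx_t+\xi\,\mathbb E_{d^\circ}x_t$, where $d^\circ=(\sigma,1,\dots,1)$. By (2), the error of every linear attack is $\xi$ plus an independent term. By Lemma 3 the level is at least one. The total MSE is at most $T(2+3\eta)$, so the left-hand side of (3) is at most

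$$
D=CT(2+3\eta)+3T\eta.
$$

Put $\varepsilon=\sqrt D/\lambda$, and take $\lambda$ so large that $\varepsilon<\sqrt\theta$.

**3) The transition.** Split $\{1,\dots,T-1\}$ into $K$ consecutive groups of $\ell$ steps. Let $Z_j$ be the average of the design's outputs $\hat p_t$ over group $j$, and let $Z_{K+1}=\hat p_T/\lambda$. Every $Z_j$ has mean $d_0$.

At $d=0$, write $Z_j=c_j\xi+\zeta_j$, with $\zeta_j$ uncorrelated with $\xi$. Here $p_t=0$ for $1\le t<T$, and $p_T=\lambda\sigma\xi$. Therefore

$$
\sum_{j=1}^K|\zeta_j|^2\le D/\ell,\qquad|\zeta_{K+1}|\le\varepsilon,\qquad|c_{K+1}-\sigma|\le\varepsilon. \tag{9}
$$

By (8), the first group is released before $M_T$ is seen. So $c_1$ does not depend on $\sigma$. Choose $\sigma$ with $\sigma c_1\le0$. Then

$$
\sum_{j=1}^K|c_{j+1}-c_j|\ge1-\varepsilon. \tag{10}
$$

**4) The attack.** The variables $Z_j$ and $Z_{j+1}$ together use at most $m$ consecutive steps, which lie in some window $W_k$. For every real $s$, the statistic

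$$
\hat h_k/\lambda-s(Z_{j+1}-Z_j)
$$

is unbiased for $d_{k-1}$. At $d=0$, we also have $|\hat h_k/\lambda-\xi|\le\varepsilon$. Put $\Delta_j=c_{j+1}-c_j$ and $\theta'=(\sqrt\theta-\varepsilon)^2$. Privacy then implies

$$
(1-s\Delta_j)^2+s^2|\zeta_{j+1}-\zeta_j|^2\ge\theta'\quad\text{for all }s.
$$

Minimizing over $s$ yields

$$
\sqrt{\theta'}\,|\Delta_j|\le\sqrt{1-\theta'}\,|\zeta_{j+1}-\zeta_j|.
$$

Sum over $j$, and use (9), (10) and the Cauchy–Schwarz inequality:

$$
\sqrt{\theta'}\,(1-\varepsilon)\le\sqrt{1-\theta'}\,\big(2\sqrt{KD/\ell}+\varepsilon\big).
$$

Let $\lambda\to\infty$ and $\eta\to0$. Since $K\le T/\ell$, we conclude from (8) that

$$
\theta\le8C(1-\theta)T^2/\ell^2\le128\,C(1-\theta)/\delta^2.\qquad\square
$$

**Remark 3.** In all three constructions, $\sum_t\operatorname{tr}S_t\to0$ as $\eta\to0$. The lower bounds therefore remain valid if total MSEs are compared in place of excess MSEs.

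## IV. Privacy-preserving state estimation with preview and low complexity

We first reduce the benchmark to Gaussian perturbations and solve the problem on short blocks. We then combine the block solutions, and finally treat the additive noise of [1].

### A. Gaussian perturbations and the local problem

Let $\mathcal Z_t$ be the space of scalar linear functions of $y_0,\dots,y_t$ that have mean zero for every $d$. By the optimality of $u_t$, the error $u_t-x_t$ is uncorrelated with $\mathcal Z_t$.

A *Gaussian perturbation* is a sequence $\alpha_t=a_t+b_t$ with the following properties. The entries of $a_t$ lie in $\mathcal Z_t$, and $(b_t)$ is a zero-mean Gaussian process independent of the system. The law of $\alpha$ does not depend on $d$. Moreover, $u+\alpha$ is an estimator, and

$$
J(u+\alpha)=\sum_t|\alpha_t|^2.
$$

Every linear unbiased estimator has this form. The next two lemmas adapt standard arguments from unbiased estimation [16]. They do not depend on Section III.

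**Lemma 2.** Let $z\sim\mathcal N(\Phi d,P)$. Let $\phi(z,\upsilon)$ have mean zero for all $d$ and finite variance at $d^0$. Suppose that $a^{\mathrm T}z$ is uncorrelated with every linear function of $z$ that has mean zero for all $d$. Then $\phi$ and $a^{\mathrm T}z$ are uncorrelated at $d^0$.

*Proof.* The hypothesis says that $Pa$ is orthogonal to $\ker\Phi^{\mathrm T}$. Thus $Pa=\Phi c$ for some $c$. The likelihood ratio of $d^0+sc$ to $d^0$ is proportional to $\exp(sa^{\mathrm T}z)$. Hence $\mathbb E_{d^0}[\phi\exp(sa^{\mathrm T}z)]=0$ for all $s$. Since $\phi$ is square integrable, we may differentiate at $s=0$, which gives the claim. $\square$

**Lemma 3.** (i) For a Gaussian perturbation $\alpha$,

$$
\Gamma_k(u+\alpha)=\min_{A\in\mathcal A_k}|A(u+\alpha)_{W_k}-d_{k-1}|^2.
$$

(ii) For every estimator $\hat x$, there is a Gaussian perturbation $\alpha$ with $J(u+\alpha)\le J(\hat x)$ and $\Gamma_k(u+\alpha)\ge\Gamma_k(\hat x)$ for all $k$.

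*Proof.* (i) Put $z=(u+\alpha)_{W_k}$, and let $A$ attain the minimum. By optimality, each row of $A$ satisfies the hypothesis of Lemma 2. For any unbiased $\hat d$ with finite MSE, $\hat d-Az$ is therefore uncorrelated with $Az$. So $\hat d$ has at least the MSE of $Az$.

(ii) Work at $d=0$, and put $\phi_t=\hat x_t-u_t$. Let $a_t$ be the orthogonal projection of $\phi_t$ onto the linear span of $y_0,\dots,y_t$. By Lemma 2, $\phi_t$ is orthogonal to the orthogonal complement of $\mathcal Z_t$ in this span. Hence the entries of $a_t$ lie in $\mathcal Z_t$.

Let $\zeta$ be any linear function of $x_0$ and the system noises. Its conditional expectation given $y_0,\dots,y_t$ and $\upsilon$ is linear in the measurements. Thus $\phi_t-a_t$ is orthogonal to $\zeta$.

Let $(b_t)$ be an independent Gaussian process with the covariance of $(\phi_t-a_t)$, and set $\alpha=a+b$. At $d=0$, the pairs $(x,\hat x)$ and $(x,u+\alpha)$ have the same second moments. They therefore have the same state MSE and the same MSE for every linear attack. The claim follows from (i). $\square$

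For an interval $I\subseteq\{1,\dots,T\}$ and positive weights $c_t$, define the *local problem* over Gaussian perturbations on $I$:

$$
\min\ \sum_{t\in I}c_t|\alpha_t|^2\qquad\text{s.t.}\quad\Gamma_k(u+\alpha)\ge\gamma\ \text{ whenever }W_k\subseteq I. \tag{11}
$$

It depends on the model only through $M_0,\dots,M_{\max I}$. The change of variables in the next proof is similar to that used for mutual information in [4].

**Proposition 1.** Problem (11) has a minimizer. It is equivalent to a semi-definite program whose size is bounded in terms of the length of $I$ and the system dimensions. The data of this program can be computed by recursions of time-independent size.

*Proof.* Let $\nu_0$ be the whitened $y_0$. For $t\ge1$, let

$$
\nu_t=E_t(y_t-H_tF_{t-1}u_{t-1}),
$$

where the rows of $E_t$ form a basis of the left null space of $H_tG_{t-1}$, chosen so that $\operatorname{Cov}(\nu_t)=I$. In any element of $\mathcal Z_t$, the coefficient of $y_t$ lies in this null space. Also, $\nu_t$ is uncorrelated with $\mathcal Z_{t-1}$. Hence $\mathcal Z_t$ is the orthogonal sum of $\mathcal Z_{t-1}$ and the span of $\nu_t$.

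The projection $g_t$ of $x_t-\mathbb E_dx_t$ onto $\mathcal Z_t$ therefore satisfies $g_0=\operatorname{Cov}(x_0,\nu_0)\nu_0$ and

$$
g_t=F_{t-1}g_{t-1}+\operatorname{Cov}(x_t,\nu_t)\nu_t.
$$

Let $s=\min I$. For $t\ge s$, the projection of the centered $u_t$ onto $\mathcal Z_s$ is $F_{t-1}\cdots F_sg_s$. Thus the part of $\mathcal Z_s$ orthogonal to $g_s$ is independent of $u_I$, of $g_s$ and of the later $\nu_t$. Its contribution to $a_I$ can be replaced by independent noise.

We may therefore take $a_I=\Lambda\zeta$. Here $\zeta$ stacks an orthonormal basis of the span of $g_s$ and the vectors $\nu_{s+1},\dots,\nu_{\max I}$, and $\Lambda$ is block lower triangular. The covariance $\Sigma$ of $\alpha_I$ is constrained only by $\Sigma\ge\Lambda\Lambda^{\mathrm T}$, which is a linear matrix inequality by the Schur complement. The covariance $P_k$ of $(u+\alpha)_{W_k}$ is affine in $(\Lambda,\Sigma)$.

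Write $\mathcal A_k=\{A_k+YB_k:\ Y\text{ arbitrary}\}$. By Lemma 3 and the generalized Schur complement, $\Gamma_k\ge\gamma$ holds exactly when some symmetric $X_k$ satisfies

$$
\operatorname{tr}X_k\ge\gamma,\qquad
\begin{pmatrix}A_k\\B_k\end{pmatrix}P_k\begin{pmatrix}A_k\\B_k\end{pmatrix}^{\mathrm T}\ge\begin{pmatrix}X_k&0\\0&0\end{pmatrix}.
$$

The objective is linear in $\Sigma$, so this is a semi-definite program.

The last block of every linear attack is a left inverse of $G_{k-1}$. Hence sufficiently large white noise is feasible. The feasible set in $(\Lambda,\Sigma)$ is closed, and the objective has bounded sublevel sets on it. So a minimizer exists.

Finally, $(x_t,u_t,g_t,\nu_t)$ obeys a linear recursion of fixed size, which provides all required covariances. The set $\mathcal A_k$ is determined by the matrices in the window and the reachable subspace $\mathcal R_{k-r}$. This subspace follows from $\mathcal R_0=\{0\}$ and $\mathcal R_t=F_{t-1}\mathcal R_{t-1}+\operatorname{range}G_{t-1}$. $\square$

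### B. Algorithm

Let $L\ge r$ and $\rho\le\theta<1$. Following [10], [11], we use $N$ shifted partitions of time. For $i=0,\dots,L$, define the *position* $\pi_i(t)=(t-i)\bmod N$. Partition $i$ starts a new block at $t=1$ and at every step of position zero. Put

$$
\mathcal B=\{0,\dots,r-1\}\cup\{N-r,\dots,N-1\},\qquad\tau=\frac{\theta(\theta-\rho)}{\rho^2(1-\theta)},
$$

$$
c(j)=\frac\theta\rho+4\tau\delta+2\tau\,\mathbf 1_{\{j\in\mathcal B\}}.
$$

The set $\mathcal B$ contains the positions near a block boundary. The algorithm averages the $N$ plans, restores the variance lost by averaging, and adds further noise near the boundaries.

**Algorithm 1** (step $t$).

1. Update $u_t$, $\nu_t$ and $g_t$.
2. For each partition $i$ that starts a block at $t$, solve (11) on that block with weights $c(\pi_i(\cdot))$. Use fresh randomness for the component $b$. Denote the concatenated solutions of partition $i$ by $\alpha^i$.
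3. Set $\bar\alpha_t=N^{-1}\sum_i\alpha_t^i$.
4. Advance $2N$ Gaussian processes $\beta^i$ and $\tilde\beta^i$. Both $\beta^i$ and $\tilde\beta^i$ have the law of $\alpha^i-\bar\alpha$. All these processes are independent of each other, of the system and of $\alpha^0,\dots,\alpha^L$.
5. Release

$$
\hat x_t=u_t+\bar\alpha_t+\sqrt{\frac\theta{\rho N}}\sum_{i=0}^L\beta_t^i+\sqrt{\frac\tau N}\sum_{i:\ \pi_i(t)\in\mathcal B}\tilde\beta_t^i. \tag{12}
$$

A block that starts at $t$ ends by $t+L$, so the design has preview $L$. Each process in Step 4 is generated by running the recursions for $\alpha^0,\dots,\alpha^L$ on a simulated sequence $(\nu_t)$ and fresh randomness. After the first step, one semi-definite program is solved per step. By Proposition 1, its size and the number of other operations are bounded independently of $t$ and $T$.

**Theorem 4.** Let $L\ge r$. For $\rho\le\theta<1$, Algorithm 1 is $(\theta,\ \theta/\rho+8\tau\delta)$-competitive. For $0<\theta<\rho$, a rescaled version is $(\theta,\theta/\rho)$-competitive.

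*Proof.*

**1) Privacy.** The output (12) is $u$ plus a Gaussian perturbation. By Lemma 3, it suffices to consider a fixed $k$ and a fixed $A\in\mathcal A_k$. Define

$$
e_i=A(u+\alpha^i)_{W_k}-d_{k-1},\qquad\bar e=\frac1N\sum_ie_i.
$$

Call $i$ *good* if $\pi_i(k)\ge r$, and *bad* otherwise. There are $\rho N$ good indices and $r=\delta N$ bad ones. For good $i$, the window $W_k$ lies in one block, so $|e_i|^2\ge\gamma$. For bad $i$, every step of $W_k$ has its position in $\mathcal B$, so $\tilde\beta^i$ is present throughout the window.

By independence, the MSE $\mathcal E$ of the attack on (12) satisfies

$$
\mathcal E\ge|\bar e|^2+\frac\theta{\rho N}\sum_{\rm good}|e_i-\bar e|^2+\frac{\theta/\rho+\tau}N\sum_{\rm bad}|e_i-\bar e|^2. \tag{13}
$$

Let $e_G$ be the average of the $e_i$ over the good indices. The variance decomposition gives

$$
\frac1{\rho N}\sum_{\rm good}|e_i-\bar e|^2\ge\gamma-|e_G|^2+|e_G-\bar e|^2.
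$$

Since $\sum_{\rm bad}(e_i-\bar e)=-\rho N(e_G-\bar e)$, the Cauchy–Schwarz inequality gives

$$
\frac1N\sum_{\rm bad}|e_i-\bar e|^2\ge\frac{\rho^2}\delta|e_G-\bar e|^2.
$$

The choice of $\tau$ ensures that $(\theta/\rho+\tau)\rho^2/\delta=\theta^2/(1-\theta)$. Substituting into (13), we obtain

$$
\mathcal E\ge\theta\gamma-\theta|e_G|^2+|\bar e|^2+\frac\theta{1-\theta}|e_G-\bar e|^2\ge\theta\gamma.
$$

The last step uses $|e_G|^2\le|\bar e|^2/\theta+|e_G-\bar e|^2/(1-\theta)$.

**2) Accuracy.** By independence,

$$
|\hat x_t-u_t|^2=|\bar\alpha_t|^2+\frac\theta{\rho N}\sum_i|\alpha_t^i-\bar\alpha_t|^2+\frac\tau N\sum_{i:\ \pi_i(t)\in\mathcal B}|\alpha_t^i-\bar\alpha_t|^2.
$$

As $\theta\ge\rho$, the first two terms sum to at most $\frac\theta{\rho N}\sum_i|\alpha_t^i|^2$. The last sum has at most $2r$ terms, and each satisfies

$$
|\alpha_t^i-\bar\alpha_t|^2\le2|\alpha_t^i|^2+\frac2N\sum_{i'}|\alpha_t^{i'}|^2.
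$$

Therefore

$$
J(\hat x)\le\frac1N\sum_{i=0}^L\sum_{t=1}^Tc(\pi_i(t))\,|\alpha_t^i|^2. \tag{14}
$$

Let $\alpha^*$ be any Gaussian perturbation with level at least $\gamma$ on the whole horizon. Its restriction to each block is feasible for (11). By the optimality of the block solutions, (14) remains true with every $\alpha^i$ replaced by $\alpha^*$.

For fixed $t$, the positions $\pi_i(t)$ run through $0,\dots,L$. Hence

$$
J(\hat x)\le\frac1N\sum_{j=0}^Lc(j)\sum_t|\alpha_t^*|^2\le\Big(\frac\theta\rho+8\tau\delta\Big)J(u+\alpha^*).
$$

By Lemma 3(ii), the infimum of $J(u+\alpha^*)$ is $J^*$.

**3) The case $\theta<\rho$.** Let $u+\alpha$ be the output of Algorithm 1 for the fraction $\rho$, and let $\alpha'$ be an independent copy of $\alpha$. Put $s=\theta/\rho$, and release

$$
u+s\alpha+\sqrt{s(1-s)}\,\alpha'.
$$

The excess MSE is $sJ(u+\alpha)\le sJ^*$. With $e=Au_{W_k}-d_{k-1}$, the MSE of a linear attack is

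$$
(1-s)|e|^2+s|e+A\alpha_{W_k}|^2\ge s\rho\gamma=\theta\gamma.\qquad\square
$$

**Corollary 1.** Let $0<\theta<1$.

(i) A $(\theta,1)$-competitive design with preview $L$ exists if and only if

$$
L+1\ge\frac{m-1}{1-\theta}.
$$

(ii) If $L+1\ge2(m-1)$, then

$$
\frac\theta{129}\Big(1+\frac{\delta^2}{1-\theta}\Big)\le C_L(\theta)\le32\,\theta\Big(1+\frac{\delta^2}{1-\theta}\Big).
$$

*Proof.* The condition in (i) is $\theta\le\rho$, so (i) follows from Theorems 2 and 4. For the lower bound in (ii), add the inequalities $C\ge\theta$ and $128C\ge\delta^2\theta/(1-\theta)$. For the upper bound, use $\rho\ge1/2$ and $\theta-\rho\le\delta$ in Theorem 4. $\square$

**Remark 4.** Suppose that a fraction $\epsilon\le1/2$ of the privacy level may be given up. Matching the accuracy of the benchmark requires a preview of order $m/\epsilon$. If twice its excess MSE is acceptable, Theorem 1 shows that a preview of order $m/\sqrt\epsilon$ is necessary and sufficient.

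### C. Relation to additive noise

The benchmark in Theorem 3 uses a perturbation that depends on the measurements. Without this freedom, the full privacy level can be kept.

Let $J^{\rm add}$ be the benchmark restricted to Gaussian perturbations with $a_t=0$. Let $J^{\rm wh}$ be its further restriction to $b_t$ independent over time, which is the class used in [1]. Call a design *white* if its estimators belong to the latter class.

**Theorem 5.** Let $L\ge m-1$.

(i) Some design with preview $L$ keeps the level $\gamma$ and satisfies

$$
J\le\frac{L+1}{L-m+2}\,J^{\rm add}.
$$

No design with preview $L$ keeps the level $\gamma$ with a smaller factor for all models.

(ii) Some white design with preview $L$ keeps the level $\gamma$ and satisfies the same bound with $J^{\rm wh}$ in place of $J^{\rm add}$. For $L=m-1$, the resulting factor $m$ is optimal among white designs.

*Proof.* Solve (11) with unit weights within the respective class, and release

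$$
u+(\rho N)^{-1/2}\sum_i\alpha^i.
$$

The $\alpha^i$ are now independent of each other and of $u$, and the output stays in the class. With $e=Au_{W_k}-d_{k-1}$, the MSE of a linear attack is

$$
|e|^2+\frac1{\rho N}\sum_i|A\alpha^i_{W_k}|^2\ge\frac1{\rho N}\sum_{\rm good}|e_i|^2\ge\gamma.
$$

By block optimality, each $\alpha^i$ costs at most the benchmark. The excess MSE is thus at most $1/\rho=(L+1)/(L-m+2)$ times the benchmark.

The benchmark in the proof of Theorem 2 has $a_t=0$. That proof therefore gives the lower bound in (i).

For the lower bound in (ii), use the systems (4) with $L=r$. Add independent noises of variance $m$ to coordinate $\omega$ of the $p$-part of each $u_t$. The input $(\mathbf e_\omega,-\mathbf e_\omega,\dots,-\mathbf e_\omega)$ produces the constant trajectory $(\mathbf e_\omega,0)$. As in Example 1, the level is at least one, so $J^{\rm wh}\le mT$.

For a white design, let $V_{t,\psi}$ denote the variance of the added noise in coordinate $\psi$ of the $p$-part. Modify the attack in the proof of Theorem 2. For $k<j(\psi)$, subtract the oldest estimate in the window. For $k=j(\psi)$, subtract the window average, whose added noise has variance $m^{-2}\sum_{t\in W_k}V_{t,\psi}$.

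The total noise variance of the subtracted terms is then at most the right-hand side of (5), with $m^{-2}$ in place of $\rho$. The contribution of $u$ vanishes as $\eta\to0$. The argument leading to (6) gives

$$
T-r\le(\lambda^{-2}+m^{-2}+1/q)\,CmT.
$$

Letting $\lambda,q,T\to\infty$ yields $C\ge m$. $\square$

## V. Examples

The two examples in [1] use the window lengths $m=2$ and $m=3$. Table I evaluates Theorems 1 and 5 and Example 1 for these lengths. The entries are worst-case bounds over time-varying systems. They do not describe the particular time-invariant systems simulated in [1].

**Table I. Optimal ratios of excess MSEs.**

| $L$ for $m=2$ | $L$ for $m=3$ | Level $0.99\gamma$, against $J^*$ | Level $\gamma$, against $J^*$ | Level $\gamma$, against $J^{\rm add}$ |
|---|---|---|---|---|
| 0 | 0 or 1 | $\infty$ | $\infty$ | $\infty$ |
| 19 | 39 | between 1.04 and 2.80 | $\infty$ | $20/19$ |
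| 49 | 99 | between 1.01 and 1.18 | $\infty$ | $50/49$ |
| 99 | 199 | exactly 1 | $\infty$ | $100/99$ |

The last row gives the shortest preview with which 99% of the privacy level can be guaranteed at the accuracy of the benchmark.

## VI. Conclusion

We have bounded how far real-time CRLB-based input protection can be improved within the class of unbiased estimators. A bounded competitive ratio requires a preview of at least $m-1$ steps. With preview $L\ge m-1$, exactly the fraction $1-(m-1)/(L+1)$ of the privacy level can be guaranteed with no loss of accuracy, and an algorithm with time-independent complexity attains this fraction. The full level has an unbounded cost against the unrestricted benchmark, and the exact cost $(L+1)/(L-m+2)$ against additive Gaussian noise.

Three quantities remain undetermined: the exact value of $C_L(\theta)$ for $\rho<\theta<1$, the exact ratio in a fixed dimension, and the exact ratio among white designs for $L>m-1$.
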